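# Debiasing Noisy Elliptic Systems from One Sample: A Mellin Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive definite linear systems whose coefficients are each observed once, after multiplication by independent copies of a random variable $z$ of known law. Solving the observed system produces a systematic error that persists in large systems. Call the noise *removable* if $\mathbf b^T\mathbf A^{-1}\mathbf b$ can be estimated with vanishing relative error, uniformly over all systems and all positive coefficients, as the influence of each single coefficient tends to zero. Assuming that $\mathbb E z^{q}$ and $\mathbb E z^{-q}$ are finite for some $q>1$, we prove that the noise is removable if $\mathbb E z^s$ has no zero with $|\operatorname{Re}s|\le 1/2$. It is not removable if there is a zero with $|\operatorname{Re}s|<1/2$, even on series-parallel resistor networks. The remaining boundary case is left open. Thus lognormal noise of any size is removable, while noise equal to $1\pm\epsilon$ with equal probabilities is not, for any $0<\epsilon<1$. When the coefficients have known positive upper and lower bounds, the obstruction disappears for every noise law. Under such bounds, the inverse of a grid Poisson operator in dimension at most three can be recovered with vanishing relative Frobenius error.

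**Key words.** Operator shifting, elliptic systems, bias correction, Mellin transform, Hardy spaces, minimax lower bounds.

## 1. Introduction

Discretized elliptic equations and resistor networks lead to linear systems

$$\mathbf A(w)\mathbf x=\mathbf b,\qquad \mathbf A(w)=\mathbf A_0+\sum_{j=1}^m w_j\mathbf B_j. \tag{1.1}$$

The positive semidefinite matrices $\mathbf A_0,\mathbf B_j$ describe a known geometry, and the coefficients $w_j>0$ must be measured. Suppose that each is measured once, giving $\hat w_j=z_jw_j$ with i.i.d. noise $z_j$ of known law. The naive approach inverts $\hat{\mathbf A}=\mathbf A(\hat w)$. Since inversion is nonlinear, the result is biased, and the bias does not average out as $m$ grows.

Etter and Ying [9] proposed to reduce this error by *operator shifting*, which subtracts a multiple of a chosen matrix from $\hat{\mathbf A}^{-1}$. They proved that the best multiple lowers the mean squared error. In their two-dimensional Poisson experiment, it lowers the relative error from 6.43% to 0.234%. This suggests a stronger question: **can the systematic error be removed entirely, from one sample, with no prior knowledge of the coefficients?**

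We pose the question for the quadratic form $\mathbf b^T\mathbf A^{-1}\mathbf b$. Effective resistances have this form, and linear functionals of the solution follow by polarization. We require that no single coefficient have much influence, since otherwise one bad measurement can spoil the answer.

The answer is governed by the complex zeros of the Mellin transform

$$M(s)=\mathbb E\,z^s .$$

Suppose that $\mathbb E z^q+\mathbb E z^{-q}<\infty$ for some $q>1$.

1. **If $M$ has no zero with $|\operatorname{Re}s|\le1/2$, the error can be removed** (Theorem 7.2). This holds uniformly over all systems (1.1) of small influence. The noise may be arbitrarily large, and the coefficients need no upper bound, lower bound or regularity.
2. **If $M$ has a zero with $|\operatorname{Re}s|<1/2$, it cannot** (Theorem 8.2). There are high-contrast resistor networks of arbitrarily small influence on which every estimator has a worst-case relative error bounded away from zero.

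For example, uniform noise on $[0.01,1.99]$ is removable, whereas the two-point noise $1\pm0.01$ is not. We do not decide the case in which the zeros nearest the imaginary axis lie exactly on $\operatorname{Re}s=\pm1/2$.

The negative result needs coefficients of unbounded contrast. With known two-sided bounds on the coefficients, every noise law can be removed (Theorem 7.3). Consequently the relative Frobenius error in the Poisson benchmarks of [9] can be driven to zero under grid refinement, for every background within fixed bounds (Corollary 9.1). These are consistency results, and we claim no optimal rates.

Section 3 gives the definitions, and Section 4 explains informally where $1/2$ comes from. Sections 5–7 construct and analyze the estimator. Section 8 proves the lower bound, and Section 9 returns to the benchmarks of [9]. Four lemmas are proved in the appendix.

## 2. Related Work

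The closest work is that of Etter and Ying [9], extended to nonsymmetric matrices in [10]. Their theorems allow very general noise and concern the optimal shift factor and its truncated expansions. The factor itself is estimated by a bootstrap. We restrict attention to independent multiplicative noise, the model of their experiments, and allow all estimators. Our use of a windowed expansion follows theirs, although we expand in a different variable.

Inversion bias has been studied in randomized linear algebra. Determinantal averaging [6] combines many independent samples. Niu, Liao, Ling and Mahoney [16] correct the bias of row sampling using leverage scores of the true matrix. Neither resource is available here.

General methods for debiasing smooth functionals include the iterated bootstrap [14] and higher-order expansions [4, 15]. Their error bounds vanish when a pilot estimator is consistent in the norm in which the functional is smooth. In our setting each coefficient has an error of order one, however large the system.

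The idea of perturbing noisy data further and extrapolating comes from simulation-extrapolation [5]. Division by $M$ is standard in multiplicative deconvolution [1]. In density deconvolution, isolated zeros of the transform do not prevent identification. In our problem a single conjugate pair of zeros can prevent uniform consistency.

On the analytic side, we use the classical fact that effective coefficients preserve the right half-plane [12]. Duerinckx and Gloria [7] proved that homogenized coefficients of stationary, uniformly elliptic media are analytic in the parameter of a Bernoulli perturbation. Their derivatives are cluster sums like those in Section 6. We need analyticity for signed perturbations, without stationarity or uniform ellipticity, together with a variance bound. We obtain both from Hardy spaces.

The lower bound uses Le Cam's method with two priors [18]. Its basic network is modeled on the tribes function of Ben-Or and Linial [2]. To our knowledge, the criterion and both of its halves are new.

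## 3. Basic Assumptions and Notation

A *system* consists of real symmetric positive semidefinite matrices $\mathbf A_0,\mathbf B_1,\dots,\mathbf B_m$ with positive definite sum, together with a real vector $\mathbf b\ne0$. The system and the law of $z$ are known. The unknown is $\theta\in\mathbb R^m$, where $w_j=e^{\theta_j}$, and the data are $\hat w_j=z_jw_j$. Put

$$f(\theta)=\mathbf b^T\mathbf A(w)^{-1}\mathbf b,\qquad F(\theta)=\log f(\theta).$$

A small error in $F$ is a small relative error in $f$. Except in Theorem 7.3 and Corollary 9.1, we assume that $z>0$ and

$$\mathbb E z^{q}+\mathbb E z^{-q}<\infty\quad\text{for some }q>1. \tag{3.1}$$

Then $M$ is bounded and holomorphic on $|\operatorname{Re}s|<q$. We write $\mu$ for the law of $Y=\log z$.

**Definition 3.1.** The *influence* $\mathcal I(\theta)$ is the maximum of $|F(\theta')-F(\theta'')|$ over pairs $\theta',\theta''\in\theta+[-1,1]^m$ that differ in one coordinate.

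**Definition 3.2.** The noise is *removable* if for every $\varepsilon>0$ there is $\eta>0$ with the following property. Every system has an estimator $\tilde F(\hat w)$ such that

$$\mathbb P_\theta\big(|\tilde F-F(\theta)|>\varepsilon\big)\le\varepsilon\qquad\text{whenever }\mathcal I(\theta)\le\eta .$$

The derivative $-\partial_jF=w_j\mathbf x^T\mathbf B_j\mathbf x/f$ is the share of the energy carried by the $j$th term. The influence is at most twice the largest share on the box.

For example, let $\mathbf A$ be the identity plus the Laplacian of any graph on $n$ vertices, with weights at most $w_{\max}$. Let the entries of $\mathbf b$ have average $\bar b\neq0$. The maximum principle gives $\|\mathbf x\|_\infty\le\|\mathbf b\|_\infty$, and testing with constants gives $f\ge n\bar b^2$. Therefore

$$\mathcal I\le \frac{8e\,w_{\max}\|\mathbf b\|_\infty^2}{n\bar b^2}.$$

A restriction on the influence is unavoidable. If $\mu$ has a density, choose an integer $k$ such that translations by at most $2/k$ move $\mu$ by at most $1/2$ in total variation distance. The box contains two points that differ by at most $2/k$ in a single coordinate and whose values of $F$ differ by at least $\mathcal I/k$. At one of them, any estimator errs by at least $\mathcal I/(2k)$ with probability at least $1/4$.

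For a complex random variable, $\operatorname{var}X=\mathbb E|X-\mathbb EX|^2$. The norm of a signed measure is the mass of its absolute value. Constants $C$ may change from line to line, but never depend on the system.

## 4. Warm-up: Chains and Bundles

For $m$ unit edges in series, the naive resistance divided by the true one tends to $\mathbb Ez^{-1}$. For $m$ unit edges in parallel, it tends to $1/\mathbb Ez$. Both networks have influence $O(1/m)$, and the two limits differ unless $z$ is constant. In a system containing both networks, no scalar multiple of $\hat{\mathbf A}^{-1}$ is correct for both.

The following heuristic, which is not used in the proofs, suggests the threshold. To undo the noise on one edge, integrate its log-coefficient against a signed measure $\nu$ with $\mu*\nu\approx\delta_0$. A zero of $M$ at distance $a<1$ from the imaginary axis gives $\nu$ an oscillating tail of size $e^{-a|y|}$. A single edge of the chain or bundle begins to dominate when it is moved by about $\log m$. Each edge therefore contributes a fluctuation of order $m^{-a}$, and the total variance is of order $m^{1-2a}$.

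Two difficulties remain. Corrections of different edges interact, and correcting all of them at once may amplify the variance exponentially. Also, the failure of this particular correction says nothing about other estimators.

## 5. Complex Coefficients

Our estimator uses only positive coefficients, but its analysis uses complex ones.

**Lemma 5.1 (Comparison).** *The function $F$ extends holomorphically to the tube $\max_j|\operatorname{Im}\theta_j|<\pi/2$, where $|\operatorname{Im}F|<\pi/2$. There are weights $p_j(\theta)\ge0$ with $\sum_jp_j(\theta)\le1$ for which the following holds. Suppose that all coordinates of $\theta,\theta'$ have imaginary parts bounded in modulus by $\phi<\pi/2$. Put $d_j=|\operatorname{Re}(\theta_j'-\theta_j)|$ and $\Delta=F(\theta')-F(\theta)$. Then:*

*(a) $|\Delta|^2\le C_\phi\sum_{j:\,\theta'_j\ne\theta_j}p_j(\theta)e^{d_j}$;*

*(b) $|\Delta|\le C_\phi+\max_jd_j$;*

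*(c) $|\Delta|\le C_{\phi,L}\,p_j(\theta)$ if only the $j$th coordinates differ and $d_j\le L$.*

Fix $\beta>1$, and let $\Sigma$ be the strip $|\operatorname{Im}y|<\pi/(2\beta)$. The map $\xi(y)=\tanh(\beta y/2)$ sends $\Sigma$ conformally onto the unit disc. Let $\sigma$ be the probability measure on $\partial\Sigma$ that corresponds to uniform measure on the circle. Under $\sigma$, the real part has density $(\beta/\pi)\operatorname{sech}(\beta x)$.

Let $H^2\subset L^2(\sigma)$ be the Hardy space with orthonormal basis $1,\xi,\xi^2,\dots$; see [11] for background. By Cauchy–Schwarz,

$$|g(y)|\le(1-\xi(y)^2)^{-1/2}\|g\|\le e^{\beta|y|/2}\|g\|\qquad(g\in H^2,\ y\in\mathbb R). \tag{5.1}$$

The exponent $\beta/2$, with $\beta$ close to one, will produce the threshold.

For a complex measure $\gamma$ on $\mathbb R$, define

$$H_\gamma(\zeta)=\int\frac{\xi(\zeta)+\xi(y)}{\xi(\zeta)-\xi(y)}\,d\gamma(y),\qquad\zeta\in\partial\Sigma .$$

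**Lemma 5.2 (Boundary representation).** *Suppose that $\gamma$ has mass one and $\int e^{\beta|y|}d|\gamma|<\infty$. Then $|H_\gamma|\le\int e^{\beta|y|}d|\gamma|$, and*

$$\int g\,d\gamma=\int g\,\operatorname{Re}H_\gamma\,d\sigma\qquad(g\in H^2).$$

*Moreover, $\operatorname{Re}H_{\delta_y}\ge e^{-\beta|y|}$ and $H_{\delta_0}=1$.*

When $\operatorname{Re}H_\gamma\ge0$, the measure $\gamma$ acts on holomorphic functions exactly as a probability measure does. Products of such measures therefore cause no growth in $m$.

Call a probability density $R$ with respect to $\sigma$ *$K$-regular* if $1/K\le R\le K$.

**Lemma 5.3 (Self-averaging).** *There are a constant $C$ and a nondecreasing function $v$ with $v(\eta)\to0$ as $\eta\to0$, both depending only on $\beta$ and $K$, with the following property. If $\zeta_1,\dots,\zeta_m$ are independent with $K$-regular densities, then for every real $\theta$,*

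$$\mathbb E|F(\theta+\zeta)-F(\theta)|^2\le C,\qquad \operatorname{var}F(\theta+\zeta)\le v(\mathcal I(\theta)).$$

## 6. Estimation using Windowed Expansions

A *correction scheme* assigns two objects, measurably, to each possible observation $x$. The first is a real pilot value $\vartheta(x)$. The second is a finite signed measure $\nu_x$ on $\mathbb R$ of mass one. We interpolate between them in every coordinate and expand:

$$\hat u(t)=\int F\,d\bigotimes_{j=1}^m\big[(1-t)\delta_{\vartheta(\hat w_j)}+t\,\nu_{\hat w_j}\big]=\sum_{k\ge0}\hat u_kt^k. \tag{6.1}$$

To compute $\hat u_k$, choose $k$ coordinates and integrate each against $\nu_{\hat w_j}-\delta_{\vartheta(\hat w_j)}$, holding the others at their pilot values. Then sum over all choices. Our estimator is

$$\tilde F=\sum_{k=0}^N\omega^N(k)\,\hat u_k, \tag{6.2}$$

for a window with $\omega^N(0)=1$. When $\vartheta=\log$, its first term is the naive estimate.

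To state the requirements on the scheme, center it at the truth. Let $X_j=\vartheta(\hat w_j)-\theta_j$, and let $\rho_j$ be its law. Let $\nu_j$ be $\nu_{\hat w_j}$ translated by $-\theta_j$, and put $\lambda_j=\mathbb E\nu_j$. We require, for all $j$,

$$\mathbb Ee^{\beta|X_j|}\le\Lambda,\qquad \mathbb E\Big(\int e^{\beta|y|/2}\,d|\nu_j|\Big)^2\le\Lambda, \tag{6.3}$$

$$\int e^{\beta|y|}\,d|\lambda_j|<\infty,\qquad |H_{\lambda_j}-1|\le\varepsilon\ \text{ on }\partial\Sigma. \tag{6.4}$$

Condition (6.4) says that the correction is nearly unbiased in one variable. The constant $\Lambda\geq1$ may be arbitrarily large.

**Theorem 6.1.** *Given $\beta>1$, $\Lambda\ge1$ and $0<\varepsilon\le1/4$, there are an order $N$, a real window $\omega^N$ and a number $\eta>0$ with the following property. For every system, scheme and $\theta$ satisfying (6.3), (6.4) and $\mathcal I(\theta)\le\eta$,*

$$\big(\mathbb E|\tilde F-F(\theta)|^2\big)^{1/2}\le5\varepsilon .$$

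*Proof.* Put $G(y)=F(\theta+y)$. By Lemma 5.1(b), $G$ grows at most linearly on $\overline\Sigma^m$. Since the function $y$ belongs to $H^2$, it follows that $G$ belongs to the tensor product $(H^2)^{\otimes m}$. Linear growth also justifies the uses of Fubini's theorem below.

*Step 1: the mean is bounded near $[0,1]$.* Put

$$R_{j,t}=\operatorname{Re}\big[(1-t)H_{\rho_j}+tH_{\lambda_j}\big].$$

By independence and Lemma 5.2, applied one coordinate at a time,

$$u(t):=\mathbb E\hat u(t)=\int G(\zeta)\prod_jR_{j,t}(\zeta_j)\,d\sigma^{\otimes m}(\zeta). \tag{6.5}$$

Jensen's inequality gives $R_{j,0}\ge\mathbb Ee^{-\beta|X_j|}\ge1/\Lambda$. We also have $R_{j,0}\le\Lambda$, $3/4\le R_{j,1}\le5/4$, and $|H_{\lambda_j}-H_{\rho_j}|\le3\Lambda$. Thus $R_{j,t}$ is $2\Lambda$-regular on

$$U=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<1/(12\Lambda^2)\}.$$

Lemma 5.3 gives $|u(t)-F(\theta)|\le C$ on $U$, where $C$ depends only on $\beta$ and $\Lambda$.

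*Step 2: the mean at $t=1$ is nearly correct.* Consider the polynomial

$$Q(t)=\int G\,d\bigotimes_j\big[\delta_0+t(\lambda_j-\delta_0)\big].$$

For $|t|<1/\varepsilon$, the boundary densities $1+\operatorname{Re}[t(H_{\lambda_j}-1)]$ are positive, so $|\operatorname{Im}Q(t)|<\pi/2$. Also $Q(0)=F(\theta)$ is real and $Q(1)=u(1)$. The Schwarz lemma applied to $\tanh((Q-Q(0))/2)$ yields

$$|u(1)-F(\theta)|\le2\operatorname{artanh}\varepsilon\le3\varepsilon. \tag{6.6}$$

*Step 3: the variance is small near $t=0$.* Fix a coordinate and drop its index. For $g\in H^2$, define the random variable

$$T_tg=(1-t)g(X)+t\int g\,d\nu .$$

Its mean is $\int gR_t\,d\sigma$. Write $\operatorname{var}_R$ for variance under $R\,d\sigma$, and suppose first that $g(0)=0$.

The density $R_0$ is a mixture of the densities $\operatorname{Re}H_{\delta_X}\ge e^{-\beta|X|}$. Under each of them, $g$ has mean $g(X)$ and variance at least $e^{-\beta|X|}\|g\|^2$. The law of total variance gives

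$$\operatorname{var}_{R_0}g\ \ge\ \operatorname{var}(T_0g)+\Lambda^{-1}\|g\|^2 .$$

By (5.1) and (6.3), both $g(X)$ and $\int g\,d\nu$ have second moment at most $\Lambda\|g\|^2$. In addition, $|R_t-R_0|\le3\Lambda|t|$. Hence replacing $0$ by a small $t$ changes each of the two variances by at most $C_\Lambda|t|\|g\|^2$.

There is therefore $t_0=t_0(\Lambda)>0$ such that the disc $|t|\le t_0$ lies in $U$ and, on this disc,

$$\operatorname{var}(T_tg)\le\operatorname{var}_{R_t}g .$$

Since $T_t1=1$, this holds for all $g\in H^2$. The means agree, so $T_t$ is a contraction from $H^2$, with the norm of $L^2(R_t\,d\sigma)$, into the square-integrable functions of the observation.

A tensor product of Hilbert space contractions is a contraction. Apply the product of the $m$ operators to $G$, and subtract the squared modulus of the common mean (6.5). Lemma 5.3 then gives $\operatorname{var}\hat u(t)\le v(\mathcal I(\theta))$ for $|t|\le t_0$. Averaging over the circle $|t|=t_0$, we obtain

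$$\sum_kt_0^{2k}\operatorname{var}\hat u_k\le v(\mathcal I(\theta)). \tag{6.7}$$

*Step 4: the window.* We use the classical method of summing a series through a conformal map. Let $\varphi$ map the unit disc conformally onto $U$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry its Taylor coefficients are real, and $r=\varphi^{-1}(1)$ lies in $(0,1)$. Writing $[x^l]$ for the coefficient of $x^l$, set

$$\omega^N(k)=\sum_{l=0}^Nr^l\,[x^l]\varphi(x)^k. \tag{6.8}$$

Then $\mathbb E\tilde F$ is the degree-$N$ Taylor polynomial of $u\circ\varphi$, evaluated at $r$. By Step 1 and Cauchy's estimates, it differs from $u(1)$ by at most $Cr^{N+1}/(1-r)$. Together with (6.6), (6.7) and Cauchy–Schwarz, this gives

$$\big(\mathbb E|\tilde F-F(\theta)|^2\big)^{1/2}\le3\varepsilon+\frac{Cr^{N+1}}{1-r}+\Big(v(\mathcal I(\theta))\sum_{k\le N}\omega^N(k)^2t_0^{-2k}\Big)^{1/2}.$$

Choose $N$ so that the second term is at most $\varepsilon$. Then choose $\eta$ so that the third is at most $\varepsilon$. ∎

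For fixed accuracy, $N$ does not depend on the system. The estimator consists of $O(m^N)$ integrals of dimension at most $N$, whose integrands require only positive definite solves.

## 7. Constructing the Correction

It remains to solve the one-dimensional problem (6.3)–(6.4).

### 7.1. Arbitrary Positive Coefficients

The next lemma lets us check (6.4) on the transform side.

**Lemma 7.1.** *Let $1<c<2$. Let $\lambda$ be a signed measure of mass one with $\int e^{c\beta|y|}d|\lambda|<\infty$, and put $\Psi(s)=\int e^{sy}d\lambda(y)$. Then*

$$\sup_{\partial\Sigma}|H_\lambda-1|\le\max_\pm\Big[2|\Psi(\pm\beta)-1|+C_c\int_{\mathbb R}|\Psi(\pm\beta(c+it))-1|\,e^{-\pi|t|/2}dt\Big],$$

*where $C_c$ depends only on $c$.*

We therefore seek a function $\Psi$ that is close to one and for which $\Psi/M$ decays on a strip of half-width greater than $1/2$.

**Theorem 7.2.** *Assume (3.1), and suppose that $M(s)\ne0$ whenever $|\operatorname{Re}s|\le1/2$. Then the noise is removable. More precisely, for each $0<\varepsilon\le1/4$ there are a scheme, a window and $\eta>0$, depending only on $\varepsilon$ and the noise law, such that (6.2) has root mean squared error at most $5\varepsilon$ for every system and every $\theta$ with $\mathcal I(\theta)\le\eta$.*

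*Proof.* Choose $c\in(1,2)$ with $c^3<q$, and put $\kappa=\pi/(2c^3)$. Note that $\kappa>\pi/(2q)$.

Identify the strip $|\operatorname{Re}s|<q$ with the disc through $\tan(\pi s/(4q))$. Since $M$ is bounded, its zeros satisfy the Blaschke condition. Let $\Theta_T$ be the Blaschke product of the zeros with $|\operatorname{Im}s|>T$, with every factor positive at $0$. Then $|\Theta_T|\le1$, and $\Theta_T\to1$ locally uniformly as $T\to\infty$. The quotient $M_T=M/\Theta_T$ is bounded and holomorphic [11, Chapter II]. For $0<\alpha\le1$, put

$$\Psi(s)=\frac{\Theta_T(s)}{\Theta_T(0)}\exp\big(\alpha(1-\cos\kappa s)\big).$$

We have $\Psi(0)=1$ and $\Psi(\bar s)=\overline{\Psi(s)}$. On the strip $|\operatorname{Re}s|\le c^2$,

$$\operatorname{Re}\cos\kappa s\ge\cos\Big(\frac{\pi}{2c}\Big)\cosh(\kappa\operatorname{Im}s). \tag{7.1}$$

Thus $\Psi\to1$ boundedly and locally uniformly on that strip as $T\to\infty$ and $\alpha\to0$. Fix $T$ and $\alpha$ so that the bound in Lemma 7.1 is at most $\varepsilon$ for every $\beta\in(1,c)$.

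All zeros of $M_T$ satisfy $|\operatorname{Im}s|\le T$. By the hypothesis and compactness, there is $a\in(1/2,1)$ such that $M_T$ has no zero with $|\operatorname{Re}s|\le a$.

We also need a lower bound on $|M_T|$. The function $h=\log(\sup|M_T|/|M_T|)$ is nonnegative and harmonic on the half-strip $\operatorname{Im}s>T$. The map $Z=\sin(\pi(s-iT)/(2q))$ sends this half-strip onto the upper half-plane, where Harnack's inequality gives $h\le C(1+|Z|^2)/\operatorname{Im}Z$. Using symmetry, and compactness for $|\operatorname{Im}s|\le T+1$, we obtain

$$|M_T(s)|\ge\exp\big(-Ce^{\pi|\operatorname{Im}s|/(2q)}\big)\qquad(|\operatorname{Re}s|\le a).$$

Since $\kappa>\pi/(2q)$, (7.1) shows that $\Psi/M$ is holomorphic and decays faster than any exponential on $|\operatorname{Re}s|\le a$. Define real densities

$$\nu(y)=\frac1{2\pi}\int_{\mathbb R}\frac{\Psi(it)}{M(it)}e^{-ity}dt,\qquad\lambda(y)=\frac1{2\pi}\int_{\mathbb R}\Psi(it)e^{-ity}dt .$$

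Both have mass one, and $\mu*\nu=\lambda$. Shifting contours gives

$$|\nu(y)|\le Ce^{-a|y|},\qquad|\lambda(y)|\le Ce^{-c^2|y|}.$$

Now choose $1<\beta<\min(c,2a)$. Let $\vartheta(x)=\log x$, and let $\nu_x$ be $\nu$ translated by $\log x$. Then $X_j=\log z_j$ and $\lambda_j=\lambda$. Condition (6.3) holds, with $\Lambda$ independent of $\theta$, because $\beta<q$ and $\beta/2<a$. Condition (6.4) follows from Lemma 7.1. Theorem 6.1 gives the error bound, and Chebyshev's inequality gives removability. ∎

### 7.2. Bounded Coefficients

On a bounded parameter range, the scheme need not commute with translations. This removes the restriction on the zeros.

**Theorem 7.3.** *Let $z$ have any known law on $[0,\infty)$ with $\mathbb P(z>0)>0$. Given $D>0$ and $0<\varepsilon\le1/4$, there are a scheme, a window and $\eta>0$ such that (6.2) has root mean squared error at most $5\varepsilon$ for every system and every $\theta\in[-D,D]^m$ with $\mathcal I(\theta)\le\eta$.*

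*Proof.* Consider the functions $y\mapsto\mathbb E\ell(e^yz)$ with $\ell$ bounded and measurable. Taking $\ell(x)=x^{it}1_{x>0}$ gives a nonzero multiple of $e^{ity}$ for all small real $t$. Differentiating at $t=0$ shows that the closure of these functions in $C[-D,D]$ contains all polynomials. They are therefore dense, and real targets can be approximated with real $\ell$.

Choose a grid $(y_k)$ in $[-D,D]$ of mesh $h$, with its piecewise linear partition of unity $(\chi_k)$. Choose bounded real $\ell_k$ with

$$\sum_k\ell_k=1,\qquad\sup_{|y|\le D}\sum_k|\mathbb E\ell_k(e^yz)-\chi_k(y)|\le h .$$

The first condition is arranged by defining one $\ell_k$ in terms of the others.

Take $\beta=2$, $\vartheta=0$ and $\nu_x=\sum_k\ell_k(x)\delta_{y_k}$. Then (6.3) holds uniformly in $\theta$. The definition of $H$ gives $|H_{\delta_y}-1|\le e^{2|y|}-1$, so

$$|H_{\lambda_j}-1|\le e^{2h}-1+he^{4D}.$$

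For small $h$ this is at most $\varepsilon$, and Theorem 6.1 applies. ∎

## 8. Noise That Cannot Be Removed

Suppose now that $M(s_0)=0$ with $|\operatorname{Re}s_0|<1/2$. The zero is not real, since $M$ is positive on the real axis. Choose $\alpha$ with $2|\operatorname{Re}s_0|<\alpha<1$, and set

$$\psi(y)=\operatorname{Re}\Big(\frac{\sin\pi s_0}{\pi}e^{-s_0y}\Big),\qquad W(y)=e^{\alpha|y|}.$$

Then

$$\psi*\mu=0,\qquad\int\psi^2/W<\infty. \tag{8.1}$$

A perturbation of a prior by $\psi$ would be invisible in the data. However, $\psi$ is not integrable, and truncating it leaves a visible trace at each end. We will hide these traces among many very strong and very weak edges.

Let $\ell(y)=(1+e^{-y})^{-1}$ and $\Phi(y)=\mathbb P(y+Y>0)$. We have

$$|\Phi(y)-1_{y>0}|\le Ce^{-|y|},\qquad|\ell(y-x)-1_{y>0}|\le e^{|x|-|y|}, \tag{8.2}$$

the first by Markov's inequality. Also $\int e^{-s_0y}d\ell(y)=\pi s_0/\sin\pi s_0$, while $\int e^{-s_0y}d\Phi(y)=M(s_0)=0$. Integration by parts gives

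$$\int\psi(y)\big(\ell(y-x)-\Phi(y)\big)dy=\operatorname{Re}e^{-s_0x}. \tag{8.3}$$

### 8.1. Hiding One Edge

A *cell* has two terminals. They are joined by one edge of conductance one and by $K$ disjoint paths of $K$ edges each. Its effective resistance $\mathcal R$ lies in $(0,1)$.

Fix probability densities $g_+$ and $g_-$ on $\mathbb R$. For an integrable real function $D$, define a signed measure $\Gamma[D]$ on the $K^2$ log-conductances as follows. Select one edge in each path, uniformly and independently, and mark one of the selected edges uniformly. Form the product measure with:

- density $D$ on the marked edge;
- density $g_-$ on the other selected edges;
- density $g_+$ on all remaining path edges.

Then average over the selections and the mark. The map $\Gamma$ is linear, $\Gamma[D]$ has mass $\int D$, and $\|\Gamma[D]\|\le\|D\|_1$.

**Lemma 8.1.** *For either sign, if $D$ vanishes wherever $g_\pm$ does, then*

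$$\Big\|\Gamma\Big[D-\Big(\int D\Big)g_\pm\Big]\Big\|\le\Big(\frac1K\int\frac{D^2}{g_\pm}\Big)^{1/2}.$$

*Proof.* For the plus sign, condition on everything except the position of the marked edge within its path. For the minus sign, condition on the selected edges and average over the mark. In both cases we obtain a fixed probability measure times a signed measure on $K$ coordinates. The latter has density

$$\frac1K\sum_{i=1}^K\Big(\frac{D(y_i)}{g_\pm(y_i)}-\int D\Big)$$

with respect to $g_\pm^{\otimes K}$. This is an average of independent centered variables, and its $L^1$ norm is at most its $L^2$ norm. ∎

Adding noise to every edge sends $\Gamma[D]$ to $\hat\Gamma[D*\mu]$. Here $\hat\Gamma$ is the same construction with $\hat g_\pm=g_\pm*\mu$, so the lemma applies to it as well.

### 8.2. An Invisible Perturbation

Let $\varepsilon>0$ be a small constant, to be fixed below. Define $L_K$ and $g_\pm$ by

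$$\int_0^{L_K}W=\frac K\varepsilon,\qquad g_\pm=\frac\varepsilon K\,W\,1_{0<\pm y<L_K}.$$

For $L>0$, put

$$\psi_L=\psi1_{|y|\le L},\qquad D_\pm=-(\psi1_{\pm y>L})*\mu .$$

By (8.1), $D_++D_-=\psi_L*\mu$, which is integrable. By (8.2),

$$\int_{y<0}|D_+|+\int_{y>0}|D_-|\le\int_{|y|>L}|\psi|\,|\Phi-1_{y>0}|\longrightarrow0\qquad(L\to\infty).$$

Hence $D_+$ and $D_-$ are each integrable. Their integrals $c_\pm=\int D_\pm$ satisfy

$$c_++c_-=\int\psi_L,\qquad c_+=\int\psi_L\Phi+o(1). \tag{8.4}$$

Our perturbation is

$$D=\psi_L-c_+g_+-c_-g_-,$$

which has integral zero. We establish three properties, always letting $K\to\infty$ first and then $L\to\infty$.

**The perturbation changes the resistance.** Let $y$ be the log-conductance of the marked edge. Let $r$ be the resistance of the rest of its path, and let $u-1$ be the total conductance of the other paths. The series and parallel laws give

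$$\mathcal R=\frac1u-B\,\ell(y-x),\qquad B=\frac1{u(1+ur)},\qquad e^x=\frac u{1+ur}.$$

Here $Be^{x}=(1+ur)^{-2}$ and $Be^{-x}=u^{-2}$, so $Be^{|x|}\le1$.

By (8.2), the integrals of $\ell(\cdot-x)$ against $g_+$ and $g_-$ are within $Ce^{|x|}/K$ of $1$ and $0$, respectively. Combining this with (8.2)–(8.4), we get

$$\int D(y)\,\ell(y-x)\,dy=\operatorname{Re}e^{-s_0x}+e^{|x|}o(1),$$

uniformly in $x$. Therefore

$$\int\mathcal R\,d\Gamma[D]=-\mathbb E\big[B\operatorname{Re}e^{-s_0x}\big]+o(1),$$

where the expectation is over the unmarked edges.

The conductance of a path is at most that of its selected edge. Thus both $\mathbb Er$ and $\mathbb E(u-1)$ are at most $\varepsilon\int_0^\infty e^{-y}W=\varepsilon/(1-\alpha)$. The quantity $B\operatorname{Re}e^{-s_0x}$ is continuous in $(r,u)$, is bounded by one in modulus, and equals one at $(0,1)$. By Markov's inequality, we may fix $\varepsilon$ so that its expectation is at least $3/4$ for every $K$. For large $L$ and then large $K$,

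$$\Big|\int\mathcal R\,d\Gamma[D]\Big|\ge\frac12. \tag{8.5}$$

**The perturbation has bounded norm.** Write $\psi_L^\pm=\psi_L1_{\pm y>0}$. Then

$$D=\sum_\pm\Big[\psi_L^\pm-\Big(\int\psi_L^\pm\Big)g_\pm\Big]+\Big(\int\psi_L^+-c_+\Big)(g_+-g_-).$$

The last coefficient equals $\int\psi_L(1_{y>0}-\Phi)+o(1)$, so it is bounded. Once $L_K\ge L$, Lemma 8.1 bounds the image of each bracket under $\Gamma$ by $(\varepsilon^{-1}\int\psi^2/W)^{1/2}$. Hence

$$\|\Gamma[D]\|\le C_1, \tag{8.6}$$

where $C_1$ depends only on the noise law.

**The perturbation vanishes from the data.** We have

$$D*\mu=(D_+-c_+\hat g_+)+(D_--c_-\hat g_-).$$

Consider the first term. The functions $V_K=(K/\varepsilon)\hat g_+$ increase to the finite function $V=(W1_{y>0})*\mu$. By Cauchy–Schwarz,

$$D_+^2\le V\cdot\big[(\psi^2W^{-1}1_{y>L})*\mu\big].$$

Put $D_K=D_+V_K/V$, with $0/0=0$. Then $D_K\to D_+$ in $L^1$ by dominated convergence, and

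$$\frac1K\int\frac{D_K^2}{\hat g_+}\le\frac1\varepsilon\int\frac{D_+^2}{V}\le\frac1\varepsilon\int_L^\infty\frac{\psi^2}W .$$

Lemma 8.1 gives

$$\|\hat\Gamma[D_+-c_+\hat g_+]\|\le2\|D_+-D_K\|_1+\Big(\frac1\varepsilon\int_L^\infty\frac{\psi^2}W\Big)^{1/2}.$$

The same argument applies to the second term. By (8.1),

$$\lim_{L\to\infty}\limsup_{K\to\infty}\|\hat\Gamma[D*\mu]\|=0. \tag{8.7}$$

### 8.3. The Lower Bound

Connecting many cells in series makes the influence small while preserving the effect on the resistance.

**Theorem 8.2.** *Assume (3.1), and suppose that $M$ has a zero with $|\operatorname{Re}s|<1/2$. There is $c>0$, depending only on the noise law, with the following property. For every $\eta>0$ there is a series-parallel network, with one independently observed conductance per edge, whose logarithmic effective resistance $F$ satisfies*

$$\inf_{\tilde F}\ \sup_{\theta:\ \mathcal I(\theta)\le\eta}\ \mathbb P_\theta\big(|\tilde F-F(\theta)|>c\big)\ge\frac13 .$$

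*In particular, the noise is not removable.*

*Proof.* Since $\Gamma[D]$ has mass zero, its Jordan decomposition is $h(\Pi_1-\Pi_2)$, with probability measures $\Pi_i$ and $h=\|\Gamma[D]\|/2$. Let $r_i=\int\mathcal R\,d\Pi_i\in[0,1]$. By (8.5) and (8.6),

$$h\ge1/2,\qquad|r_1-r_2|\ge1/C_1 .$$

Put $c=1/(12C_1)$, and fix an integer $N\ge\max(3/c^2,\,2e^2/\eta)$. By (8.7), we can choose $L$ and $K$ so that the laws of the noisy cell under $\Pi_1$ and $\Pi_2$ are within total variation distance $1/(6N)$.

Connect $N$ stages in series, each consisting of a cell followed by a unit edge. Ground one end and inject a unit current at the other. This is a system of the form (1.1), with

$$f=\sum_{k=1}^N(1+\mathcal R_k).$$

On the box $\theta+[-1,1]^m$, each stage has resistance in $[1/e,2e]$. Thus $\mathcal I(\theta)\le2e^2/N\le\eta$, whatever the conductances on the paths.

Under prior $i$, draw the cells independently from $\Pi_i$. The observations of the unit edges have the same law under both priors. The two laws of the complete data are therefore within distance $1/6$.

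By Chebyshev's inequality, under prior $i$ the value $F$ lies within $c$ of $\log N+\log(1+r_i)$, except with probability $1/(4Nc^2)\le1/12$. These two centers are at least $6c$ apart.

Given an estimator, test between the priors by choosing the center nearer to $\tilde F$. If $p$ denotes the supremum in the statement, the two error probabilities of this test sum to at most $2p+1/6$. For any test they sum to at least $5/6$. Hence $p\ge1/3$. ∎

## 9. The Benchmark Problems Revisited

Theorems 7.2 and 8.2 classify the following laws, where $0<z_1<z_2$.

| Noise law | Zeros of $M$ | Removable |
|---|---|---|
| Lognormal, any variance | none | yes |
| Gamma, shape greater than one | none | yes |
| Uniform on $[z_1,z_2]$ | on $\operatorname{Re}s=-1$ | yes |
| Log-uniform on $[z_1,z_2]$ | on $\operatorname{Re}s=0$ | no |
| $z_1$ or $z_2$ with equal probabilities | on $\operatorname{Re}s=0$ | no |

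More generally, a two-point law with probabilities $p\ge1-p>0$ is removable if $p/(1-p)>\sqrt{z_2/z_1}$. It is not removable if the reverse strict inequality holds.

The Gamma and two-point laws used in [9] thus lie on opposite sides of the threshold. The Poisson backgrounds in those experiments have bounded contrast, however, and in that setting the whole inverse can be recovered.

**Corollary 9.1.** *Fix $d\le3$, $D>0$ and a known noise law on $[0,\infty)$ with $\mathbb P(z>0)>0$. Let $\mathbf A=\nabla^T\operatorname{diag}(w)\nabla$ be the Dirichlet operator on $\{1,\dots,n\}^d$, with one noisy observation of each edge weight. There are estimators $\tilde{\mathbf G}_n$ such that*

$$\lim_{n\to\infty}\ \sup_{\|\theta\|_\infty\le D}\ \frac{\mathbb E\|\tilde{\mathbf G}_n-\mathbf A^{-1}\|_F^2}{\|\mathbf A^{-1}\|_F^2}=0 .$$

*Proof.* The matrix $\mathbf L=\nabla^T\nabla$ has orthonormal sine eigenvectors $\mathbf v_k$, with eigenvalues comparable to $|k|^2/n^2$. Let $\mathbf P$ project onto those with $|k|\le J$. We have $\mathbf A^{-1}=\mathbf L^{-1/2}\mathbf S\mathbf L^{-1/2}$ with $e^{-D}\mathbf I\preceq\mathbf S\preceq e^D\mathbf I$. Thus $\|\mathbf A^{-1}\|_F\ge cn^2$, and Hölder's inequality for Schatten norms gives

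$$\|\mathbf A^{-1}-\mathbf P\mathbf A^{-1}\mathbf P\|_F\le Cn^2\Big(\sum_{|k|>J}|k|^{-4}\Big)^{1/4}.$$

Since $d\le3$, the sum tends to zero as $J\to\infty$. It therefore suffices to estimate $\mathbf P\mathbf A^{-1}\mathbf P$ for fixed $J$. By polarization, this matrix is determined by the finitely many forms with $\mathbf b=\mathbf v_k+\mathbf v_l$ and $|k|,|l|\le J$.

We check their influence by Meyers' argument. The orthogonal projection $\Pi=\nabla\mathbf L^{-1}\nabla^T$ is bounded on $\ell^4$, uniformly in $n$ [3, Theorem 4.4]. By interpolation, there is $p>2$ with

$$(1-e^{-2D-2})\sup_n\|\Pi\|_{p\to p}<1 .$$

For $\|\theta\|_\infty\le D+1$, the vector $\mathbf g=\nabla\mathbf A^{-1}\mathbf b$ satisfies

$$\mathbf g=e^{-D-1}\nabla\mathbf L^{-1}\mathbf b+\Pi\operatorname{diag}(1-e^{-D-1}w)\,\mathbf g .$$

Hence

$$\|\mathbf g\|_\infty\le\|\mathbf g\|_p\le C\|\nabla\mathbf L^{-1}\mathbf b\|_p\le C_Jn^{1-d/2+d/p}.$$

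As $f\ge c_Jn^2$, every energy share is $O(n^{-d(1-2/p)})$. The influence therefore tends to zero uniformly for $\|\theta\|_\infty\le D$.

Apply Theorem 7.3 to each form. Clip each estimate to the known interval $\log(\mathbf b^T\mathbf L^{-1}\mathbf b)+[-D,D]$, exponentiate and polarize. Letting $\varepsilon\to0$ and $J\to\infty$ sufficiently slowly completes the proof. ∎

## 10. Conclusion

For known i.i.d. multiplicative noise satisfying (3.1), we have determined when the systematic error in $\mathbf b^T\mathbf A^{-1}\mathbf b$ can be removed uniformly over systems of small influence, apart from one boundary case. The deciding quantity is the distance from the imaginary axis to the zeros of the Mellin transform, and the threshold is $1/2$. The same threshold governs series-parallel networks and general systems (1.1).

Several questions remain. Zeros on the lines $\operatorname{Re}s=\pm1/2$ are covered by neither argument. Our variance bound is qualitative, and we have not tested the estimator numerically, so optimal rates and practical choices of the correction are open. It would also be interesting to find the corresponding criterion for dependent noise, which the framework of [9] allows.

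## Appendix A. Proofs of Miscellaneous Lemmas

**Proof of Lemma 5.1.** On the tube, $\operatorname{Re}w_j>0$. Thus $\operatorname{Re}\mathbf x^*\mathbf A(w)\mathbf x=\mathbf x^*\mathbf A(\operatorname{Re}w)\mathbf x>0$ for $\mathbf x\ne0$, and $\mathbf A(w)$ is invertible. For $\mathbf x=\mathbf A^{-1}\mathbf b$ we have $\bar f=\mathbf x^*\mathbf A\mathbf x$, so $\operatorname{Re}f>0$. The principal logarithm gives the extension of $F$.

Put $\|\mathbf x\|_j^2=\mathbf x^*\mathbf B_j\mathbf x$ and $p_j=\operatorname{Re}(w_j)\|\mathbf x\|_j^2/|f|$. These weights sum to at most one. Using primes for quantities at $\theta'$, the resolvent identity reads

$$f-f'=\sum_j(w_j'-w_j)\,\mathbf x'^T\mathbf B_j\mathbf x. \tag{A.1}$$

Since $|w_j|\le\sec\phi\,\operatorname{Re}w_j$, and likewise for $w'_j$, Cauchy–Schwarz gives

$$\frac{|f-f'|^2}{|ff'|}\le\sec^2\phi\sum_jp_j\frac{|w_j'-w_j|^2}{|w_jw_j'|}.$$

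Equivalently,

$$\Big|\sinh\frac\Delta2\Big|^2\le\sec^2\phi\sum_jp_j\Big|\sinh\frac{\theta_j'-\theta_j}2\Big|^2 .$$

Now use $|\sinh(u+iv)|^2=\sinh^2u+\sin^2v$. The $j$th squared hyperbolic sine on the right is at most $e^{d_j}$. Since $|\operatorname{Im}\Delta|<\pi$, the left side is at least $|\Delta|^2/\pi^2$, which proves (a). It is also at least $\sinh^2(\operatorname{Re}\Delta/2)$, which proves (b).

For (c), the vector $\mathbf h=\mathbf x'-\mathbf x$ solves $\mathbf A'\mathbf h=-(w_j'-w_j)\mathbf B_j\mathbf x$. Therefore

$$\cos\phi\,|w_j'|\,\|\mathbf h\|_j^2\le\operatorname{Re}\mathbf h^*\mathbf A'\mathbf h\le|w_j'-w_j|\,\|\mathbf h\|_j\|\mathbf x\|_j .$$

It follows that $\|\mathbf x'\|_j\le C_{\phi,L}\|\mathbf x\|_j$, and (A.1) gives $|f-f'|\le C_{\phi,L}|f|p_j$. Finally, $|\Delta|\le(\pi/2)|f-f'|/|ff'|^{1/2}$, and $|f/f'|$ is bounded by (b). ∎

**Proof of Lemma 5.2.** The kernel defining $H_\gamma$ has modulus at most $(1+|\xi(y)|)/(1-|\xi(y)|)=e^{\beta|y|}$. Its real part is the Poisson kernel, which is at least the reciprocal of this number. The kernel equals

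$$1+2\sum_{l\ge1}\overline{\xi(\zeta)}^{\,l}\xi(y)^l .$$

For $l\ge1$, we thus have $\int\xi^lH_\gamma\,d\sigma=2\int\xi^l\,d\gamma$ and $\int\xi^l\overline{H_\gamma}\,d\sigma=0$. For $l=0$, both left sides equal one. This proves the representation for polynomials in $\xi$. Both sides are continuous on $H^2$, the left by (5.1), so it holds in general. ∎

**Proof of Lemma 5.3.** Since $\beta>1$, the moments $\mathbb Ee^{|\operatorname{Re}\zeta_j|}$ are uniformly bounded. Lemma 5.1(a) gives the first assertion.

For the second, fix $L>1$. If $|\operatorname{Re}\zeta_j|\le L$, set $\zeta_j'=\zeta_j$. Otherwise, let $\zeta_j'$ be an independent draw from the law of $\zeta_j$ conditioned on $|\operatorname{Re}\zeta_j|\le1$. The law of $\zeta_j'$ dominates that of $\zeta_j$ on this last set. Bayes' rule and independence therefore give

$$\mathbb E\big[1_{\zeta_j\ne\zeta_j'}\,e^{|\operatorname{Re}(\zeta_j-\zeta_j')|}\,\big|\,\zeta'\big]\le\frac{e\,\mathbb E\big[e^{|\operatorname{Re}\zeta_j|};\,|\operatorname{Re}\zeta_j|>L\big]}{\mathbb P(|\operatorname{Re}\zeta_j|\le1)}\le Ce^{-(\beta-1)L}.$$

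Applying Lemma 5.1(a) with base point $\theta+\zeta'$, we obtain

$$\mathbb E|F(\theta+\zeta)-F(\theta+\zeta')|^2\le Ce^{-(\beta-1)L}. \tag{A.2}$$

Let $y\in\overline\Sigma^m$ have all real parts in $[-L,L]$. Let $y^{(j)}$ be $y$ with its $j$th coordinate set to zero, and put $\Delta_j(y)=F(\theta+y)-F(\theta+y^{(j)})$. Lemma 5.1(c) gives

$$\sum_j|\Delta_j(y)|\le C_L .$$

To bound a single term, consider

$$h(\tau)=\Delta_j(\tau\operatorname{Im}y-\tau^2\operatorname{Re}y),$$

for which $h(i)=\Delta_j(y)$. On the segment $[0,i]$, the argument of $\Delta_j$ stays in $\overline\Sigma^m$. By Lemma 5.1(b), $h$ is holomorphic and bounded by $C_L$ on a connected neighborhood of the segment that depends only on $L$ and $\beta$.

On a fixed short real interval around zero, the argument lies in $[-1,1]^m$, so $|h|\le\mathcal I(\theta)$ there. The two-constants theorem [17] gives

$$|\Delta_j(y)|\le C_L\,\mathcal I(\theta)^{\alpha_L},$$

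where $\alpha_L>0$ is the harmonic measure of the interval, seen from $i$ in the slit neighborhood.

The Efron–Stein inequality [8] now yields

$$\operatorname{var}F(\theta+\zeta')\le\sum_j\mathbb E|\Delta_j(\zeta')|^2\le C_L\,\mathcal I(\theta)^{\alpha_L}.$$

In view of (A.2), we may take $v(\eta)=\inf_{L>1}\big(C_L\eta^{\alpha_L}+Ce^{-(\beta-1)L}\big)$. ∎

**Proof of Lemma 7.1.** Write $Z=e^{\beta y}$ and $e^{\beta\zeta}=i\tau$, where $\tau$ is real and nonzero. The kernel defining $H_\lambda$ equals

$$-i\tau+\frac{1+\tau^2}{Z-i\tau}.$$

Suppose that $|\tau|\le1$. In the Mellin inversion formula for $1/(1+x)$, move the contour past the pole at $p=1$. This gives

$$\frac1{Z-i\tau}=\frac1Z+\frac1{2\pi i}\int_{\operatorname{Re}p=c}\frac\pi{\sin\pi p}\,Z^{-p}(-i\tau)^{p-1}\,dp .$$

For $p=c+it$, we have $|(-i\tau)^{p-1}|\le e^{\pi|t|/2}$ and $|\sin\pi p|^{-1}\le C_ce^{-\pi|t|}$. Integrating against $\lambda-\delta_0$ gives the stated bound with the minus sign. The kernel is unchanged under $(\zeta,y)\mapsto(-\zeta,-y)$, so the case $|\tau|\ge1$ gives the bound with the plus sign. ∎
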